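\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\braket}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}

\title{Dual Averaging with a Transport Regularizer\\
And the Minimax Regret of Learning on a Continuum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning with $L$-Lipschitz, possibly non-convex losses on a compact set $S$. Krichene proved that dual averaging with $\omega$-potentials has per-round regret $\Ocal(t^{-1/(2+n\epsilon)})$ on uniformly fat subsets of $\Rbb^n$, and later work reached the order $t^{-1/2}$. We determine the minimax regret, up to universal constants, for every compact metric space and every horizon $T$. For $S \subset \Rbb^n$ and $T \geq n$, it is of order $L\,w(S)\sqrt T$, where $w(S)$ is the Gaussian width, and dual averaging with an optimal transport regularizer attains it with no assumption on the shape of $S$. A variant of the method has regret at most $L\,w(S)(\sqrt T + 2T^{1/6})$, where the leading constant $1$ cannot be lowered. On subsets of the line, we compute the minimax regret exactly.
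\end{abstract}

%============================================================================================
\section{Introduction}

Let $(S,d)$ be a compact metric space with at least two points, and let $\Delta(S)$ be the set of Borel probability measures on $S$. We write $\braket{\ell}{x} = \int_S \ell\,dx$, and $D(S)$ for the diameter. This article is about the repeated game of Problem~\ref{prob:online}.

\begin{algorithm}[h]
\floatname{algorithm}{Problem}
\caption{Online learning with Lipschitz losses.}
\label{prob:online}
\begin{algorithmic}[1]
\FOR{$t = 1, 2, \dots$}
\STATE Knowing $\ell^{(1)}, \dots, \ell^{(t-1)}$, the decision maker commits to $x^{(t)} \in \Delta(S)$.
\STATE An adversary announces an $L$-Lipschitz function $\ell^{(t)} : S \to \Rbb_+$.
\STATE The decision maker pays $\braket{\ell^{(t)}}{x^{(t)}}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $L^{(t)} = \sum_{\tau \leq t} \ell^{(\tau)}$, the regret after $t$ rounds is
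\[
R^{(t)} = \sum_{\tau=1}^t \braket{\ell^{(\tau)}}{x^{(\tau)}} - \min_{s \in S} L^{(t)}(s).
\]
The minimax regret $V_T(S)$ is the infimum, over all algorithms, of the supremum of $R^{(T)}$ over all sequences of $1$-Lipschitz losses. For $L$-Lipschitz losses the corresponding value is $L\,V_T(S)$. We ask how $V_T(S)$ depends on $T$ and on the geometry of $S$.

Our starting point is the work of Krichene~\cite{krichene2015dual}, who applied Nesterov's dual averaging method~\cite{nesterov2009} to densities on $S \subset \Rbb^n$. His main theorem assumes that $S$ is uniformly fat, meaning that each point lies in a convex subset of $S$ whose volume is bounded below. If the regularizer is a strongly convex Csisz\'ar divergence with $f(x) = \Ocal(x^{1+\epsilon})$, and the losses are bounded in the dual norm, it gives $R^{(t)}/t = \Ocal(t^{-1/(2+n\epsilon)})$. The entropy, which leads to the Hedge algorithm, gives $\Ocal(\sqrt{\ln t / t})$~\cite{krichene2015dual,krichene2015hedge}. Balandat et al.~\cite{balandat2016} extend these bounds to metric spaces carrying a regular measure. They also prove a lower bound of order $D(S)\sqrt t$, and leave its improvement open.

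The logarithmic factor has since been removed in several ways. Yang et al.~\cite{yang2018} use recursive exponential weights. Suggala and Netrapalli~\cite{suggala2020} follow a perturbed leader, with regret $\Ocal(n^{3/2}\sqrt T)$ for $\ell_1$-Lipschitz losses on a set of bounded $\ell_\infty$ diameter. Hazan~\cite[Theorem~14.2]{hazan} analyzes a perturbed leader for Euclidean Lipschitz losses, on a possibly non-convex set of given diameter. Terenin and Negrea~\cite{terenin2025} perturb by a Gaussian process, and obtain $\Ocal(M\sqrt{nT\ln(1+\sqrt n L/M)})$ on $[0,1]^n$ for losses bounded by $M$. Their general bound, like that of Negrea, Terenin and Farina~\cite{negrea2027} for linear losses on finite sets, involves a Gaussian supremum and a constant, possibly infinite, which measures the compatibility of the covariance with the losses.

On general metric spaces, upper bounds come from chaining, either through explicit algorithms~\cite{cesabianchi2017} or through sequential complexities~\cite{rakhlin2015,block2021}. In particular, the existence of an algorithm with regret $\Ocal(w(S)\sqrt T)$ on $S \subset \Rbb^n$, where $w$ is the Gaussian width, can be deduced non-constructively from~\cite{rakhlin2015} and Talagrand's comparison theorem for subgaussian processes~\cite{talagrand2014}. For i.i.d.\ losses, Kleinberg, Slivkins and Upfal~\cite{kleinberg2019} find the best exponent of $T$ on each metric space. To our knowledge, no earlier result gives $V_T(S)$ up to constants for every $S$, even among convex bodies.

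\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|c|}
\hline
Method & Assumptions on $S$ & Upper bound on $R^{(T)}$ & Lower bound \\
\hline
$\omega$-potentials \cite{krichene2015dual} & uniformly fat & $\Ocal_S(T^{1-\frac{1}{2+n\epsilon}})$ & \\
\hline
Hedge \cite{krichene2015hedge,balandat2016} & regular measure & $\Ocal_S(\sqrt{T\ln T})$ & $\Omega(D(S)\sqrt T)$ \\
\hline
\cite{yang2018,suggala2020,hazan,terenin2025} & subsets of $\Rbb^n$ (see text) & $\Ocal_S(\sqrt T)$ & \\
\hline
Theorems~\ref{thm:sharp} and~\ref{thm:main} & compact in $\Rbb^n$ & $w(S)(\sqrt T + 2T^{1/6})$ & $w(S)\sqrt T/500$, $T \geq n$ \\
\hline
Theorem~\ref{thm:main} & compact metric & $4\,\bar w(S_T)\sqrt T$ & $\bar w(S_T)\sqrt T/490$ \\
\hline
\end{tabular}
\caption{Regret for $1$-Lipschitz losses. The notation $\Ocal_S$ hides factors depending on $S$.}
\label{table:rates}
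\end{table}

Our main result (Theorem~\ref{thm:main}, see also Table~\ref{table:rates}) is that for every $S$ and every $T$,
\[
\tfrac{1}{490}\,\bar w(S_T)\sqrt T \;\leq\; V_T(S) \;\leq\; 4\,\bar w(S_T)\sqrt T .
\]
Here $S_T$ is a greedy net of at most $2^T$ points, and $\bar w$ extends the Gaussian width to metric spaces; it is equivalent to Talagrand's functional $\gamma_2$. Section~\ref{sec:da} sets up dual averaging with the Lipschitz seminorm as dual norm. Section~\ref{sec:transport} studies a regularizer which is both bounded and strongly convex in this geometry. The resulting algorithm is the familiar Gaussian perturbed leader, and our contribution there is the analysis, which leads to the optimal leading constant. Section~\ref{sec:minimax} proves the lower bound and the main theorem. Section~\ref{sec:line} solves the one-dimensional problem exactly, and Section~\ref{sec:conclusion} discusses what remains open.

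%============================================================================================
\section{Dual averaging on $\Delta(S)$}
\label{sec:da}

\subsection{Dual Averaging with the Lipschitz seminorm}

We measure a function by its Lipschitz constant $\|\ell\|_\Lip$, and a pair of distributions by the dual quantity, the Wasserstein distance $W_1(x,x') = \sup\{\braket{\ell}{x-x'} : \|\ell\|_\Lip \leq 1\}$. For a regularizer $\psi : \Delta(S) \to \Rbb_+$ and $y \in C(S)$, let
\[
\psi^*(y) = \sup_{x \in \Delta(S)} \braket{y}{x} - \psi(x).
\]
We call $\psi^*$ $\beta$-smooth if, for each $y$, this supremum is attained at a single point $\nabla\psi^*(y)$, and every Lipschitz $\ell$ satisfies
\[
\psi^*(y+\ell) \leq \psi^*(y) + \braket{\ell}{\nabla\psi^*(y)} + \frac{\beta}{2}\|\ell\|_\Lip^2 .
\]
Dual averaging with learning rates $\eta_t > 0$ plays
\begin{equation}
\label{eq:update}
x^{(t)} = \nabla\psi^*(-\eta_t L^{(t-1)}) = \argmin_{x \in \Delta(S)} \braket{L^{(t-1)}}{x} + \frac{1}{\eta_t}\psi(x).
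\end{equation}
The usual regret bound~\cite{nesterov2009,krichene2015dual} carries over.

\begin{lemma}[Dual Averaging Regret]
\label{lemma:da}
If $0 \leq \psi \leq K$, $\psi^*$ is $\beta$-smooth, and $(\eta_t)$ is non-increasing, then
\[
R^{(t)} \leq \frac{K}{\eta_t} + \frac{\beta L^2}{2}\sum_{\tau=1}^t \eta_\tau .
\]
\end{lemma}
\begin{proof}
Let $\xi(\eta,y) = -\psi^*(-\eta y)/\eta = \min_x \braket{y}{x} + \psi(x)/\eta$, which is non-increasing in $\eta$ because $\psi \geq 0$. Put $\eta_0 = \eta_1$. Smoothness at $-\eta_\tau L^{(\tau-1)}$, followed by this monotonicity, gives
\[
\braket{\ell^{(\tau)}}{x^{(\tau)}} \leq \xi(\eta_\tau, L^{(\tau)}) - \xi(\eta_{\tau-1}, L^{(\tau-1)}) + \frac{\beta L^2}{2}\eta_\tau .
\]
Sum over $\tau$, and use $\xi(\eta_0,0) \geq 0$ and $\xi(\eta_t, L^{(t)}) \leq \min_S L^{(t)} + K/\eta_t$.
\end{proof}

\subsection{Restriction to densities}

In~\cite{krichene2015dual}, the decision maker must play densities in $L^2(S)$. This restriction does not change the minimax regret. Indeed, let $\lambda \in \Delta(S)$ give positive mass to every closed ball $B(s,r)$ of $S$ with $r>0$, as the normalized Lebesgue measure does on a uniformly fat set. Covering $S$ by finitely many balls of radius $r/2$ shows that $\inf_s \lambda(B(s,r)) > 0$. At round $t$, draw $s \sim x^{(t)}$, then draw a point from $\lambda$ conditioned on $B(s, \varepsilon 2^{-t})$. The law of that point has a bounded density, and playing it adds at most $L\varepsilon$ to the total regret. Thus all our upper bounds hold for densities, up to an arbitrarily small additive term.

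%============================================================================================
\section{Dual Averaging with the Transport Regularizer on Compact Sets}
\label{sec:transport}

In this section $S \subset \Rbb^n$ carries the Euclidean distance $|s-s'|$, and $g$ is a standard Gaussian vector. The Gaussian width of $S$ is
\[
w(S) = \Ebb \max_{s \in S} g \cdot s, \qquad\text{and}\qquad \frac{D(S)}{\sqrt{2\pi}} \leq w(S) \leq \frac{D(S)\sqrt n}{2}.
\]

\subsection{Regularizer induced by Gaussian transport}

The entropy and the $p$-norm regularizers of~\cite{krichene2015dual} blow up as a distribution concentrates, and their regret bounds pay for approximating the best point by a density. The following regularizer stays bounded on Dirac masses.

\begin{definition}
The transport regularizer on $\Delta(S)$ is
\[
\psi(x) = w(S) - \sup \Ebb[g \cdot X],
\]
where the supremum runs over all couplings of $g$ with a random point $X$ of law $x$.
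\end{definition}

The supremum is the maximal correlation functional of quadratic optimal transport~\cite{villani2003}. The independent coupling shows that it is non-negative, and it is at most $w(S)$. Hence $0 \leq \psi \leq w(S)$.

\begin{example}
Let $S = [0,1]$, and let $I(p) = \Ebb[g 1_{g>z}]$, where $\Pbb(g>z) = p$. Since $X = \int_0^1 1_{X>s}\,ds$, the monotone coupling is optimal, and $\psi(x) = w(S) - \int_0^1 I\big(x((s,1])\big)\,ds$. So $\psi$ integrates a convex function of the distribution function, where a Csisz\'ar divergence integrates a convex function of the density.
\end{example}

\subsection{Solution of the Bregman projection}

The next proposition is an instance of the known correspondence between regularization and perturbation~\cite{abernethy2014}.

\begin{proposition}
\label{prop:solution}
Let $y \in C(S)$. For almost every $z \in \Rbb^n$, the function $s \mapsto y(s) + z \cdot s$ has a unique maximizer $s_y(z)$ on $S$. Moreover
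\[
\psi^*(y) = \Ebb \max_{s \in S}\big(y(s) + g \cdot s\big) - w(S),
\]
and the supremum defining $\psi^*(y)$ is attained only at the law of $s_y(g)$.
\end{proposition}
\begin{proof}
The function $\varphi(z) = \max_s (y(s) + z \cdot s)$ is finite and convex, so it is differentiable almost everywhere. Every maximizer is a subgradient of $\varphi$, so $s_y = \nabla\varphi$ almost everywhere. For any coupling, $\braket{y}{x} + \Ebb[g \cdot X] \leq \Ebb\varphi(g)$, with equality for $X = s_y(g)$. This gives the formula, and shows that the law of $s_y(g)$ attains the supremum.

For uniqueness, recall Danskin's rule: if $f, \ell \in C(S)$ and $f$ has a unique maximizer $s^\star$, then $u \mapsto \max_S (f + u\ell)$ has derivative $\ell(s^\star)$ at $0$. By dominated convergence, $u \mapsto \psi^*(y+u\ell)$ has derivative $\Ebb\,\ell(s_y(g))$ at $0$. If $x$ attains the supremum, then $\braket{\ell}{x}$ is a subgradient of this function at $0$. So $\braket{\ell}{x} = \Ebb\,\ell(s_y(g))$ for all $\ell \in C(S)$, which determines $x$.
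\end{proof}

Therefore one samples from the update~\eqref{eq:update} by minimizing $\eta_t L^{(t-1)}(s) - g \cdot s$ over $S$, once.

\subsection{Strong convexity}

We use the Sudakov--Fernique inequality in the following form~\cite[Theorem~2.2.3]{adler2007}. Let $X, Y$ be Gaussian processes with continuous paths on a compact metric space, such that $\Ebb X_s = \Ebb Y_s$ and $\Var(X_s - X_{s'}) \leq \Var(Y_s - Y_{s'})$ for all $s, s'$. Then $\Ebb\max X \leq \Ebb\max Y$. It matters here that the common mean is arbitrary.

For $y \in C(S)$ and $\rho > 0$, define the potential
\[
\Phi(y,\rho) = \Ebb\max_{s \in S}\big(y(s) + \sqrt\rho\, g \cdot s\big).
\]
Along any $1$-Lipschitz direction, it is a supersolution of the heat equation.

\begin{lemma}
\label{lemma:heat}
Let $y \in C(S)$, $\|\ell\|_\Lip \leq 1$, and $h(u,\rho) = \Phi(y+u\ell,\rho)$. Then $h$ is $C^1$ on $\Rbb \times (0,\infty)$. For each $\rho > 0$, the partial derivative $h_u(\cdot,\rho)$ is Lipschitz, and for almost every $u$,
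\[
0 \leq h_{uu}(u,\rho) \leq 2h_\rho(u,\rho) \leq \frac{w(S)}{\sqrt\rho}.
\]
\end{lemma}
\begin{proof}
Let $s^\star$ be the almost surely unique maximizer of $y(s) + u\ell(s) + \sqrt\rho\, g\cdot s$. Danskin's rule gives
\begin{equation}
\label{eq:partials}
h_u = \Ebb\,\ell(s^\star), \qquad 2h_\rho = \frac{\Ebb[g \cdot s^\star]}{\sqrt\rho} \leq \frac{w(S)}{\sqrt\rho}.
\end{equation}
As a function of $(u,\sqrt\rho)$, $h$ is convex and has partial derivatives everywhere, so it is $C^1$.

Let $\delta > 0$, and let $\zeta$ be a standard normal variable independent of $g$. The processes
\[
X_s = y(s) + (u + \sqrt\delta\,\zeta)\ell(s) + \sqrt\rho\, g \cdot s, \qquad
Y_s = y(s) + u\ell(s) + \sqrt{\rho+\delta}\, g \cdot s
\]
have the same mean, and
\[
\Var(X_s - X_{s'}) = \delta(\ell(s)-\ell(s'))^2 + \rho|s-s'|^2 \leq (\rho+\delta)|s-s'|^2 = \Var(Y_s - Y_{s'}).
\]
Hence $\Ebb\, h(u + \sqrt\delta\,\zeta, \rho) \leq h(u, \rho+\delta)$.

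Now take a smooth, compactly supported $\kappa \geq 0$, and put $k(v) = \int h(u+v,\rho)\kappa(u)\,du$. This function is smooth, and $k''$ is bounded because $|h_u| \leq \max|\ell|$. We have shown that
\[
\frac{\Ebb\, k(\sqrt\delta\,\zeta) - k(0)}{\delta} \leq \int \frac{h(u,\rho+\delta) - h(u,\rho)}{\delta}\,\kappa(u)\,du .
\]
Letting $\delta \to 0$ yields $\frac12\int h\,\kappa''\,du = \frac12 k''(0) \leq \int h_\rho\,\kappa\,du$. So the distributional second derivative of the convex function $h(\cdot,\rho)$ is a non-negative measure dominated by $2h_\rho\,du$. Together with~\eqref{eq:partials}, this proves the lemma.
\end{proof}

\begin{theorem}
\label{thm:convexity}
The conjugate of the transport regularizer is $w(S)$-smooth. Consequently, $\psi$ is $\frac{1}{w(S)}$-strongly convex with respect to $W_1$: for $x \in \Delta(S)$, $y \in C(S)$ and $x' = \nabla\psi^*(y)$,
\[
\psi(x) - \psi(x') - \braket{y}{x-x'} \geq \frac{W_1(x,x')^2}{2w(S)} .
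\]
\end{theorem}
\begin{proof}
Let $\|\ell\|_\Lip \leq 1$ and $u \in \Rbb$. By Proposition~\ref{prop:solution}, Lemma~\ref{lemma:heat} at $\rho = 1$, and Taylor's formula,
\[
\psi^*(y+u\ell) \leq \psi^*(y) + u\braket{\ell}{x'} + \tfrac12 w(S)u^2 .
\]
This is the smoothness. Since $\psi(x) \geq \braket{y+u\ell}{x} - \psi^*(y+u\ell)$ and $\psi^*(y) = \braket{y}{x'} - \psi(x')$, the left side of the claimed inequality is at least $u\braket{\ell}{x-x'} - \frac12 w(S)u^2$. It remains to take the supremum over $u$ and $\ell$.
\end{proof}

\subsection{Regret analysis}

\begin{theorem}
\label{thm:upper}
Let $S \subset \Rbb^n$ be compact. Dual averaging with the transport regularizer and $\eta_t = 1/(L\sqrt t)$ satisfies
\[
R^{(t)} \leq 2L\,w(S)\sqrt t \qquad \text{for all } t.
\]
With the constant rate $\eta_t = \sqrt{2/T}/L$, it satisfies $R^{(T)} \leq L\,w(S)\sqrt{2T}$.
\end{theorem}
\begin{proof}
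Apply Lemma~\ref{lemma:da} with $K = \beta = w(S)$, and use $\sum_{\tau \leq t}\tau^{-1/2} \leq 2\sqrt t$.
\end{proof}

This argument uses only $h_{uu} \leq w(S)/\sqrt\rho$. The finer inequality $h_{uu} \leq 2h_\rho$ suggests paying for each round by lowering the variance by one, as with the heat potentials of~\cite{kobzar2020} and the schedule of~\cite{terenin2025}. The difficulty is that $h_\rho$ may change quickly within a single round. We overcome it by making the variance random.

\begin{theorem}
\label{thm:sharp}
Let $S \subset \Rbb^n$ be compact and $T \geq 1$. Put $r_t = T-t+1$, and let $x^{(t)}$ be the law of
\[
\argmin_{s \in S}\; L^{(t-1)}(s) - L\sqrt\rho\; g \cdot s,
\]
where $\rho$ is uniform on $[r_t, r_t + T^{2/3}]$ and independent of $g$. Then
\[
R^{(T)} \leq L\,w(S)\big(\sqrt T + 2T^{1/6}\big).
\]
\end{theorem}
\begin{proof}
By scaling, take $L = 1$. Write $w = w(S)$, $N = T^{2/3}$ and $\bar\Phi(y,r) = \frac1N\int_r^{r+N}\Phi(y,\rho)\,d\rho$. Fix $t \leq T$, let $h$ be the function of Lemma~\ref{lemma:heat} for $y = -L^{(t-1)}$ and $\ell = -\ell^{(t)}$, and set
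\[
q(u,r) = \partial_r\bar\Phi(y+u\ell,r) = \frac{h(u,r+N) - h(u,r)}{N}, \qquad b = \frac{w}{\sqrt{r_t}} .
\]
For each $\rho$, Taylor's formula and Lemma~\ref{lemma:heat} give
\[
h(1,\rho) - h(0,\rho) - h_u(0,\rho) \leq \int_0^1 2(1-u)\,h_\rho(u,\rho)\,du .
\]
Average over $\rho \in [r_t, r_t+N]$. By~\eqref{eq:partials}, the average of $-h_u(0,\rho)$ is $\braket{\ell^{(t)}}{x^{(t)}}$, so
\begin{equation}
\label{eq:step}
\bar\Phi(-L^{(t)},r_t) - \bar\Phi(-L^{(t-1)},r_t) + \braket{\ell^{(t)}}{x^{(t)}} \leq \int_0^1 2(1-u)\,q(u,r_t)\,du .
\end{equation}

Next we show that $q$ varies slowly. For $\rho \geq r_t$ we have $h_\rho \in [0,b/2]$, and $h_{uu} \in [0,b]$ for almost every $u$. Thus, for $r \geq r_t$,
\[
0 \leq q \leq \frac b2, \qquad |q_r| \leq \frac{b}{2N}, \qquad q_u \text{ is } \frac bN\text{-Lipschitz in } u .
\]
The last property gives $|q(u+v,r) - q(u-v,r) - 2v\,q_u(u,r)| \leq bv^2/N$ for $v>0$. Combined with the first, it yields $|q_u| \leq \frac{b}{4v} + \frac{bv}{2N}$, and the choice $v = \sqrt{N/2}$ gives $|q_u| \leq b/\sqrt{2N}$. So the right side of~\eqref{eq:step} is at most $q(0,r_t) + b/(3\sqrt{2N})$. Since $r_{t-1} = r_t+1$, the bound on $q_r$ gives
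\[
q(0,r_t) \leq \int_{r_t}^{r_t+1} q(0,r)\,dr + \frac{b}{4N} = \bar\Phi(-L^{(t-1)},r_{t-1}) - \bar\Phi(-L^{(t-1)},r_t) + \frac{b}{4N}.
\]
As $N \geq 1$ and $\frac{1}{3\sqrt2} + \frac14 < \frac12$, we obtain
\[
\braket{\ell^{(t)}}{x^{(t)}} \leq \bar\Phi(-L^{(t-1)},r_{t-1}) - \bar\Phi(-L^{(t)},r_t) + \frac{w}{2\sqrt{N r_t}} .
\]
Sum over $t$. By Jensen's inequality, $\bar\Phi(-L^{(T)},1) \geq -\min_S L^{(T)}$ and $\bar\Phi(0,T+1) \leq w\sqrt{T+1+N/2}$. Therefore
\[
\frac{R^{(T)}}{w} \leq \sqrt{T+1+\frac N2} + \sqrt{\frac TN} \leq \sqrt T + \frac{1}{2\sqrt T} + \frac54 T^{1/6} \leq \sqrt T + 2T^{1/6}. \qedhere
\]
\end{proof}

%============================================================================================
\section{Minimax Regret on Compact Metric Spaces}
\label{sec:minimax}

We return to a general compact metric space $(S,d)$, and fix a horizon $T$.

\subsection{Width of a metric space}

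\begin{definition}
Let $A \subset S$ be finite and non-empty. A map $\iota : A \to \Rbb^m$ is expanding if $|\iota(s) - \iota(s')| \geq d(s,s')$ for all $s,s' \in A$. The width of $A$ is
\[
\bar w(A) = \inf\big\{ w(\iota(A)) : m \geq 1,\ \iota : A \to \Rbb^m \text{ expanding}\big\}.
\]
\end{definition}

The width is monotone under inclusion. If $A$ is a subset of Euclidean space, then $\bar w(A) = w(A)$ by the Sudakov--Fernique inequality. In general, $\bar w(A)$ is within universal factors of $\gamma_2(A,d)$. We check this in the Appendix, but our proofs do not rely on it.

\begin{definition}
Pick $s_1 \in S$, and successively let $s_{k+1}$ be a point of $S$ farthest from $\{s_1,\dots,s_k\}$. The greedy net at horizon $T$ and its radius are
\[
S_T = \{s_1,\dots,s_{2^T}\}, \qquad \delta_T = \max_{s \in S} d(s,S_T).
\]
\end{definition}

If $\delta_T > 0$, then $S_T$ consists of exactly $2^T$ points, at mutual distances at least $\delta_T$.

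\subsection{Lower bound}

We build an adversary which acts at all scales of $S$ simultaneously, while its losses remain $1$-Lipschitz. Nested families of balls also underlie the lower bounds of~\cite{kleinberg2019}. To lose only a constant overall, we need the contributions of successive scales to add up with no multiplicative loss.

For a finite non-empty $A \subset S$, a \emph{symmetric sequence on $A$} is a sequence of independent random $1$-Lipschitz functions $f_1,\dots,f_T : A \to \Rbb$, where each $f_t$ takes finitely many values and has the same law as $-f_t$. Define
\[
F(A) = \sup\ \Ebb\max_{s \in A}\sum_{t=1}^T f_t(s),
\]
the supremum being over symmetric sequences. Replacing each $f_t$ by $f_t - f_t(p)$, for a fixed $p \in A$, preserves both the symmetry and the expectation. In particular $0 \leq F(A) \leq T D(A)$.

\begin{lemma}
\label{lemma:monotone}
If $A \subset A' \subset S$ are finite and non-empty, then $F(A) \leq F(A') \leq V_T(S)$.
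\end{lemma}
\begin{proof}
A $1$-Lipschitz function $f$ on $A$ has the $1$-Lipschitz extension $f^\sharp(s) = \min_{p \in A} (f(p) + d(s,p))$ to $S$. Then $\tilde f = \frac12(f^\sharp - (-f)^\sharp)$ is also such an extension, and the map $f \mapsto \tilde f$ is odd. So symmetric sequences extend to symmetric sequences, which gives the first inequality.

For the second, extend a symmetric sequence on $A'$, and use the losses $\ell^{(t)} = \max_S \tilde f_t - \tilde f_t$. Any algorithm then has
\[
R^{(T)} = \max_{s \in S}\sum_t \tilde f_t(s) - \sum_t \braket{\tilde f_t}{x^{(t)}} .
\]
The last sum has mean zero, because $\tilde f_t$ is symmetric and independent of $x^{(t)}$. The worst-case regret is at least $\Ebb R^{(T)} \geq \Ebb\max_{A'}\sum_t f_t$.
\end{proof}

\begin{lemma}[Growth]
\label{lemma:growth}
Let $1 \leq m \leq 2^T$, and let $p_1,\dots,p_m \in S$ be at mutual distances at least $a > 0$. If $H_i$ are finite sets with $p_i \in H_i \subset B(p_i,a/8)$, then
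\[
F\Big(\bigcup_{i \leq m} H_i\Big) \geq \frac a8\sqrt{T\lfloor\log_2 m\rfloor} + \min_{i \leq m} F(H_i).
\]
\end{lemma}
\begin{proof}
Let $k = \lfloor\log_2 m\rfloor \leq T$. The case $k = 0$ is trivial. Otherwise, by Lemma~\ref{lemma:monotone} we may keep only $2^k$ of the sets, and we relabel them by sign vectors $\sigma \in \{-1,1\}^k$. Split the rounds into blocks $I_1,\dots,I_k$, each of size at least $\lfloor T/k\rfloor \geq T/(2k)$.

Take a symmetric sequence $(f_t^\sigma)$ on each $H_\sigma$, normalized so that $f_t^\sigma(p_\sigma) = 0$, and take uniform signs $\varepsilon_1,\dots,\varepsilon_T$, all of these being independent. Define
\[
f_t(s) = f_t^\sigma(s) + \frac a4\,\varepsilon_t\sigma_j \qquad \text{for } s \in H_\sigma,\ t \in I_j .
\]
This function is $1$-Lipschitz on each $H_\sigma$. If $s$ and $s'$ lie in different sets, then
\[
|f_t(s) - f_t(s')| \leq \frac a8 + \frac a8 + \frac a2 = \frac{3a}{4} \leq d(s,s').
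\]
So $(f_t)$ is a symmetric sequence on the union.

Let $\sigma^\star_j$ be the sign of $\sum_{t \in I_j}\varepsilon_t$, taken to be $1$ if the sum vanishes. The vector $\sigma^\star$ is independent of all the $f_t^\sigma$. Restricting the maximum to $H_{\sigma^\star}$ therefore gives
\[
\Ebb\max_s\sum_t f_t(s) \geq \frac a4\sum_{j=1}^k \Ebb\Big|\sum_{t \in I_j}\varepsilon_t\Big| + \min_\sigma\ \Ebb\max_{s \in H_\sigma}\sum_t f_t^\sigma(s).
\]
By Khintchine's inequality with the optimal constant~\cite{szarek1976}, $\Ebb|\sum_{t \in I_j}\varepsilon_t| \geq \sqrt{|I_j|/2} \geq \frac12\sqrt{T/k}$. Taking the supremum over each sequence $(f_t^\sigma)$ finishes the proof.
\end{proof}

Lemma~\ref{lemma:growth} is a growth condition in the sense of Talagrand, valid up to $2^T$ sets. We now run his greedy partitioning scheme~\cite{talagrand1992,talagrand2014}, with $F$ in the place of a Gaussian supremum.

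\begin{proposition}
\label{prop:lower}
If $A \subset S$ and $1 \leq |A| \leq 2^T$, then $\bar w(A)\sqrt T \leq 490\,F(A)$.
\end{proposition}
\begin{proof}
We may assume $|A| \geq 2$. Put $a_j = 8^{-j}D(A)$ and $\Gamma = F(A)/\sqrt T$. Applying Lemmas~\ref{lemma:monotone} and~\ref{lemma:growth} to two points at distance $a_0$ shows that $a_0 \leq 8\Gamma$.

\emph{Step 1: partitions.} We define nested partitions $\Pcal_j$ of $A$, starting from $\Pcal_0 = \{A\}$. For $j \geq 1$, a cell $C \in \Pcal_{j-1}$ is split as follows. Set $U_1 = C$. As long as $U_i \neq \emptyset$, choose $p_i \in U_i$ to maximize $F(U_i \cap B(p,a_{j+1}))$ over $p \in U_i$, and put
\[
H_i = U_i \cap B(p_i,a_{j+1}), \qquad E_i = U_i \cap B(p_i,a_j), \qquad U_{i+1} = U_i \setminus E_i .
\]
The sets $E_i$ are the cells of $\Pcal_j$ inside $C$, and we call $i$ the rank of $E_i$. Cells of $\Pcal_j$ have diameter at most $2a_j$, so $\Pcal_J$ consists of singletons for some $J$. For $s \in A$, let $C_j(s)$ be its cell in $\Pcal_j$. For $j \geq 1$, let $i_j(s)$ be the rank of that cell, and $k_j(s) = \lfloor\log_2 i_j(s)\rfloor$.

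Consider the splitting of $C = C_{j-1}(s)$, and let $i = i_j(s) \leq 2^T$. The points $p_1,\dots,p_i$ are more than $a_j$ apart. Since the sets $U_1, U_2, \dots$ decrease, the greedy choice and the monotonicity of $F$ give $F(H_1) \geq \dots \geq F(H_i)$. By Lemma~\ref{lemma:growth},
\[
F(C_{j-1}(s)) \geq \frac{a_j}{8}\sqrt{T k_j(s)} + F(H_i).
\]
The cell $C_{j+1}(s)$ is contained in $U_i \cap B(p,a_{j+1})$ for some $p \in E_i \subset U_i$. By the choice of $p_i$, it follows that $F(C_{j+1}(s)) \leq F(H_i)$. Hence $\frac{a_j}{8}\sqrt{Tk_j(s)} \leq F(C_{j-1}(s)) - F(C_{j+1}(s))$. Summed over $j$, the right side telescopes to at most $2F(A)$, so
\begin{equation}
\label{eq:chain}
\sum_{j=1}^J a_j\sqrt{k_j(s)} \leq 16\,\Gamma \qquad \text{for all } s \in A .
\end{equation}

\emph{Step 2: an expanding map.} Take orthonormal vectors $e_{j,C}$, indexed by $1 \leq j \leq J$ and $C \in \Pcal_j$, and let
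\[
\iota(s) = \sqrt2\sum_{j=1}^J a_{j-1}\,e_{j,C_j(s)} .
\]
If $\Pcal_j$ is the first partition which separates $s$ from $s'$, then $d(s,s') \leq 2a_{j-1} \leq |\iota(s)-\iota(s')|$. So $\iota$ is expanding.

\emph{Step 3: its width.} For $C = C_j(s)$, define
\[
\mu_{j,C} = \prod_{l=1}^j (2i_l(s))^{-2}, \qquad \theta_{j,C} = \sqrt{2\ln(1/\mu_{j,C})},
\]
which do not depend on the choice of $s \in C$. Since $\sum_{i \geq 1}(2i)^{-2} < \frac12$, the weights $\mu_{j,C}$ of level $j$ sum to at most $2^{-j}$, and all the weights sum to at most $1$. Let $g_{j,C}$ be the coordinates of $g$, and $Z = \max_{j,C}(g_{j,C} - \theta_{j,C})_+$. For $u \geq 0$,
\[
\Pbb(Z > u) \leq \sum_{j,C} e^{-(\theta_{j,C}+u)^2/2} \leq e^{-u^2/2},
\]
so $\Ebb Z \leq 2$. Moreover, $\ln(2i_l(s)) \leq k_l(s)+2$ implies $\theta_{j,C_j(s)} \leq \sum_{l \leq j}(2\sqrt{k_l(s)}+3)$. Using $\sum_{j \geq l}a_{j-1} \leq \frac{64}{7}a_l$, we get, for every $s$,
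\[
g \cdot \iota(s) \leq \sqrt2\sum_{j=1}^J a_{j-1}\big(Z + \theta_{j,C_j(s)}\big) \leq \frac{8\sqrt2}{7}a_0 Z + \frac{64\sqrt2}{7}\sum_{l=1}^J a_l\big(2\sqrt{k_l(s)}+3\big).
\]
Finally, $\frac{64\sqrt2}{7} \leq 13$ and $\sum_{l \geq 1}a_l = a_0/7$, so~\eqref{eq:chain} gives
\[
w(\iota(A)) \leq \frac{16\sqrt2}{7}a_0 + 13\Big(32\,\Gamma + \frac37 a_0\Big) \leq 416\,\Gamma + 9a_0 \leq 488\,\Gamma. \qedhere
\]
\end{proof}

\subsection{Matching bounds}

\begin{theorem}[Minimax Regret]
\label{thm:main}
Let $(S,d)$ be a compact metric space.
\begin{enumerate}
\item[(i)] For every $T \geq 1$,
\[
\frac{1}{490}\,\bar w(S_T)\sqrt T \leq V_T(S) \leq 4\,\bar w(S_T)\sqrt T .
\]
\item[(ii)] A single algorithm satisfies $R^{(t)} \leq 14L\,\bar w(S_t)\sqrt t$ for all $t$. It is thus minimax optimal, up to a universal factor, at all horizons at once.
\item[(iii)] If $S \subset \Rbb^n$ with the Euclidean distance, and $T \geq n$, then
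\[
\frac{1}{500} \leq \frac{V_T(S)}{w(S)\sqrt T} \leq \min\big(\sqrt2,\ 1+2T^{-1/3}\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The lower bound follows from Proposition~\ref{prop:lower} and Lemma~\ref{lemma:monotone}, with $A = S_T$.

For the upper bound, let $\iota$ be expanding on $S_T$. If $\ell$ is $1$-Lipschitz on $S$, then $\ell \circ \iota^{-1}$ is $1$-Lipschitz on $\iota(S_T)$. Run the method of Theorem~\ref{thm:upper} on $\iota(S_T)$ with these losses. Every point of $S$ is within $\delta_T$ of $S_T$, so
\[
R^{(T)} \leq w(\iota(S_T))\sqrt{2T} + T\delta_T .
\]
Suppose $\delta_T > 0$. The cube $Q = \{\pm\delta_T/(2\sqrt T)\}^T$ has $2^T$ points, diameter $\delta_T$, and Gaussian width $\delta_T\sqrt{T/(2\pi)}$. The $2^T$ points of $\iota(S_T)$ are at least $\delta_T$ apart, so $w(Q) \leq w(\iota(S_T))$ by the Sudakov--Fernique inequality. Thus $T\delta_T \leq w(\iota(S_T))\sqrt{2\pi T}$, which also holds when $\delta_T = 0$. Since $\sqrt2 + \sqrt{2\pi} < 4$, a nearly optimal $\iota$ gives an algorithm with $R^{(T)} \leq 4\,\bar w(S_T)\sqrt T$.

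(ii) For $j = 0,1,\dots$, run a new copy of this algorithm, with horizon $2^j$, on the rounds $2^j,\dots,2^{j+1}-1$. Its guarantee also covers an unfinished epoch, which can be padded with zero losses. The regret is at most the sum of the regrets of the epochs, and the greedy nets are nested. Hence
\[
R^{(t)} \leq 4L\,\bar w(S_t)\sum_{j :\, 2^j \leq t}2^{j/2} \leq 14L\,\bar w(S_t)\sqrt t .
\]

(iii) The upper bound combines Theorems~\ref{thm:upper} and~\ref{thm:sharp}. For the lower bound, note that $w(S) \leq w(S_T) + \delta_T\,\Ebb|g| \leq w(S_T) + \delta_T\sqrt T$, as $n \leq T$. Lemmas~\ref{lemma:monotone} and~\ref{lemma:growth}, applied to the singletons of $S_T$, give $T\delta_T \leq 8V_T(S)$. With (i), we conclude that $w(S)\sqrt T \leq 498\,V_T(S)$.
\end{proof}

\begin{corollary}
The minimax regret on $S$ is $\Ocal(\sqrt T)$ if and only if the widths of the finite subsets of $S$ are bounded.
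\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}(i). Necessity follows from Proposition~\ref{prop:lower} and Lemma~\ref{lemma:monotone}, which apply to any finite $A$ once $T \geq \log_2|A|$.
\end{proof}

\begin{example}[Convex bodies]
Let $T \geq n \geq 2$. Up to universal factors, $V_T(S)$ is $\sqrt{nT}$ on the unit ball, $\sqrt{T\ln n}$ on the simplex with vertices $0,e_1,\dots,e_n$, and $(T\sum_i b_i^2)^{1/2}$ on an ellipsoid with semi-axes $b_i$. The ball and the simplex have the same dimension, the same fatness, and comparable diameters. No bound expressed in these three parameters can be tight for both.
\end{example}

\begin{example}[Other loss classes]
Adding a constant to a loss does not affect the regret. So $L$-Lipschitz losses with values in $[0,M]$, the bounded setting of~\cite{krichene2015hedge,terenin2025}, amount to $1$-Lipschitz losses for the metric $\min(Ld,M)$. Likewise, $\alpha$-H\"older losses correspond to the metric $d^\alpha$. Theorem~\ref{thm:main}(i) determines the minimax regret of both classes, up to the same constants.
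\end{example}

%============================================================================================
\section{Exact regret on the line}
\label{sec:line}

Let $Z_k$ be a sum of $k$ independent uniform signs. For two actions at distance $1$, the minimax regret is $\frac12\Ebb|Z_T|$, a result which goes back to Cover~\cite{cover1965}. We show that adding all the intermediate actions, with arbitrary non-convex Lipschitz losses, costs nothing. The algorithm is a random playout in the sense of~\cite{rakhlin2012}.

\begin{theorem}
\label{thm:line}
For every compact $S \subset \Rbb$ and every $T$,
\[
V_T(S) = \frac{D(S)}{2}\,\Ebb|Z_T| .
\]
This value is attained by playing the law of $\argmin_{s \in S} L^{(t-1)}(s) - (U+Z_{T-t})s$, where $U$ is uniform on $[-1,1]$ and independent of $Z_{T-t}$.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lemma:monotone}, with $f_t(s) = \varepsilon_t s$ on $\{\min S,\max S\}$.

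For the upper bound, let $y \in C(S)$ and $\varphi(u) = \max_s(y(s)+us)$. As in Proposition~\ref{prop:solution}, the maximizer at $u = U$ is almost surely unique, and equal to $\varphi'(U)$. Fix $s \in S$. The convex function $u \mapsto \varphi(u) - us$ is bounded below by $y(s)$, so its total variation on $[-1,1]$ satisfies
\[
\int_{-1}^1 |\varphi'(u) - s|\,du \leq \varphi(1) + \varphi(-1) - 2y(s).
\]
If $\ell$ is $1$-Lipschitz, then $\Ebb\,\ell(\varphi'(U)) - \ell(s)$ is at most half of this integral. Since $s$ is arbitrary,
\[
\Ebb\,\ell(\varphi'(U)) + \max_{s \in S}\big(y(s) - \ell(s)\big) \leq \frac{\varphi(1)+\varphi(-1)}{2}.
\]
Apply this to $\ell = \ell^{(t)}$ and $y(s) = -L^{(t-1)}(s) + Z_{T-t}\,s$, and average over $Z_{T-t}$. With $P_t = \Ebb\max_s(-L^{(t)}(s) + Z_{T-t}\,s)$, the result reads $\braket{\ell^{(t)}}{x^{(t)}} + P_t \leq P_{t-1}$. Summing over $t$ gives $R^{(T)} \leq P_0 = \frac12 D(S)\,\Ebb|Z_T|$.
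\end{proof}

Since $\Ebb|Z_T| \sim \sqrt{2T/\pi}$ and $w(S) = D(S)/\sqrt{2\pi}$ on the line, we get $V_T(S) \sim w(S)\sqrt T$. Hence the leading constant of Theorem~\ref{thm:sharp} cannot be lowered. This remains true among convex bodies of any fixed dimension: the box $[0,1]\times[0,\varepsilon]^{n-1}$ has minimax regret at least $\frac12\Ebb|Z_T|$ by Lemma~\ref{lemma:monotone}, and its width tends to $1/\sqrt{2\pi}$ as $\varepsilon \to 0$.

%============================================================================================
\section{Concluding Remarks}
\label{sec:conclusion}

At horizon $T$, the difficulty of learning Lipschitz losses on a compact metric space is measured by the width of a greedy net with at most $2^T$ points. In $\Rbb^n$, the net can be replaced by the whole set once $T \geq n$. Dual averaging is then optimal up to a universal factor, provided the Csisz\'ar divergence is replaced by the transport regularizer, and it needs neither fatness nor a bound on the size of the losses.

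These results concern regret and not running time. The methods of Section~\ref{sec:transport} solve one global minimization problem per round, which can be hard for non-convex losses. On general metric spaces, our algorithm uses a net of exponential size.

We have not tried to optimize the constant $490$. Also, while the leading constant of Theorem~\ref{thm:sharp} is the best one valid for all sets, we do not know the exact asymptotics of $V_T(S)/\sqrt T$ for a given convex body of dimension at least two, even for the disk.

%============================================================================================
%============================================================================================
\appendix
\section{Omitted proofs}

\subsection{Equivalence of the width and $\gamma_2$}

For a finite metric space $A$, Talagrand's functional is
\[
\gamma_2(A) = \inf\ \max_{s \in A}\sum_{j \geq 0}2^{j/2}D(C_j(s)).
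\]
The infimum is over nested partitions $(\Pcal_j)$ with $|\Pcal_0| = 1$ and $|\Pcal_j| \leq 2^{2^j}$, and $C_j(s)$ is the cell of $s$ in $\Pcal_j$.

\begin{proposition}
There is a universal constant $K$ such that $\gamma_2(A)/K \leq \bar w(A) \leq K\gamma_2(A)$ for every finite metric space $A$.
\end{proposition}
\begin{proof}
The majorizing measure theorem~\cite{talagrand2014} states that $\gamma_2(B) \leq K w(B)$ for every finite subset $B$ of a Euclidean space. If $\iota$ is expanding, then $\gamma_2(A) \leq \gamma_2(\iota(A)) \leq K w(\iota(A))$, which gives the first inequality.

Conversely, take partitions for which the sums above are finite. Then $\Pcal_J$ consists of singletons for some $J$. The map $\iota(s) = \sum_{j=1}^J D(C_{j-1}(s))\,e_{j,C_j(s)}$ is expanding, as one sees at the first level which separates two points. Let $Z = \max_{j,C}2^{-j/2}|g_{j,C}|$. The union bound gives $\Pbb(Z>u) \leq 2\sum_{j \geq 1}2^{2^j}e^{-2^j u^2/2}$, so $\Ebb Z$ is at most a universal constant. Since
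\[
g \cdot \iota(s) \leq \sqrt2\,Z\sum_{j \geq 0}2^{j/2}D(C_j(s))
\]
for all $s$, the second inequality follows.
\end{proof}

\end{document}
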